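# A Short Proof of the Error Estimate for the Continuous Q-Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Q-learning for a discounted deterministic control problem, with time step $h$ and affine interpolation on simplices of diameter at most $k$. We give a short, self-contained proof that the resulting value function lies within $C(\sqrt h+k/\sqrt h)$ of the optimal one. Both discretizations are treated as noise of mean essentially zero, and both are absorbed by a single inequality for the smoothed distance $\sqrt{|x-y|^2+s}$. The proof uses the dynamic programming principle and Jensen's inequality. It needs no viscosity solutions, no mollification, no regularity of the value functions and no condition on the shape of the simplices.

**AMS Subject Classification:** 49L20, 65N15, 68T05, 93C57

**Keywords:** dynamic programming, reinforcement learning, sampled data, error estimate

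**Running Head:** Error Estimate for the Continuous Q-Function

## 1 Introduction

An agent that learns to control a continuous process acts at discrete times and stores its values at finitely many states. At best it learns the solution $V_h^k$ of a discrete problem, and one wants to know how far this is from the optimal value function $V$. Pareigis [12] develops this question for Q-learning. His answer, which we regard as the main theorem of that paper, is the estimate

$$\|V-V_h^k\|\le C\Big(\sqrt h+\frac{k}{\sqrt h}\Big)$$

([12, Theorem 3]). For its proof he refers to the methods of González and Tidball [9].

The usual arguments treat the two terms separately. The term $\sqrt h$ goes back to Capuzzo Dolcetta and Ishii [5], who use the theory of viscosity solutions. Another route to such rates is Krylov's shaking of coefficients followed by mollification, see [4]. In space, a contraction argument gives only $k/h$, see [7]. We have not seen the report [9], but a detailed proof of the term $k/\sqrt h$ for a related problem is given in [13]. It truncates the horizon, mollifies the semi-discrete value function, commutes the mollifier with the Bellman operator, and applies interpolation estimates on shape-regular meshes. First-order bounds under additional assumptions are the subject of [1], [2] and [8].

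Our proof treats both terms, and both signs of the error, with one inequality. Interpolation replaces a point by a random vertex whose mean is that point. Holding a control constant can be imitated by freezing it at a random instant, which preserves the mean of one step up to $O(h^2)$. For the function $\sqrt{|z|^2+s}$, such noise only adds its variance to $s$. Over one step, distances may grow by a factor $1+hL_f$ in any case, and this allowance covers an increase of $s$ by $2hL_fs$. The two effects balance when $s$ is of order $(h^2+k^2)/h$, and $\sqrt s$ is then the error.

The ingredients are known. Reading a scheme as a controlled Markov chain is due to Kushner, see [11] and also [1]. Averboukh [3] obtains error bounds by coupling such chains to deterministic trajectories. Random sampling of controls is analysed in [10]. Taking a penalized supremum over pairs of points is the doubling of variables of Crandall and Lions [6], and $\sqrt{|z|^2+s}$ is a standard smoothing of the norm. What we add is the choice of a penalty that reproduces itself under one step of the scheme, so that the proof closes like a contraction argument.

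Section 2 fixes the problem and estimates one time step. Section 3 proves the main theorem and deduces the convergence result [12, Theorem 1]. Section 4, which is independent of the main proof, derives [12, Theorems 2 and 4]. No result from the literature on these schemes is used in the proofs.

## 2 Formulation of the learning problem

The setting is that of [12]. The state space $G\subset\mathbb R^n$ is bounded, the action set $A\subset\mathbb R^m$ is compact, and $\mathcal A$ is the set of measurable controls $a:[0,\infty[\,\to A$. The dynamics $f$ and the cost $g$ are Borel functions on $G\times A$ with

$$|f(x,a)-f(y,a)|\le L_f|x-y|,\qquad |g(x,a)-g(y,a)|\le L_g|x-y|,$$

$$|f|\le M_f,\qquad 0\le g\le M_g,$$

where the constants are positive and $|\cdot|$ is the Euclidean norm. The solution $\varphi_{x,a}$ of $\dot\varphi=f(\varphi,a)$, $\varphi(0)=x$, stays in $G$. For a discount rate $\rho>0$ put

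$$r_t(x,a)=\int_0^t e^{-\rho\tau}g(\varphi_{x,a}(\tau),a(\tau))\,d\tau,\qquad V(x)=\inf_{a\in\mathcal A}r_\infty(x,a).$$

Fix a time step $h>0$ and let $\beta=e^{-\rho h}$. The agent chooses from a nonempty set $A_h$ of measurable controls on $[0,h[$. We write $A_h^c$ for the set of constant controls. The semi-discrete value function $V_h(x)$ is the infimum of $r_\infty(x,a)$ over all concatenations $a$ of members of $A_h$.

To a bounded function $w$ on $G$ we attach the Q-function

$$Q_w(x,a)=r_h(x,a)+\beta\,w(\varphi_{x,a}(h)).$$

Splitting each control at time $h$ gives the dynamic programming equations

$$V(x)=\inf_{a\in\mathcal A}Q_V(x,a),\qquad V_h(x)=\inf_{a\in A_h}Q_{V_h}(x,a).\tag{1}$$

The second is the fixed point equation by which [12] defines $V_h$. We write $\|\cdot\|$ for the supremum norm on $G$, and $\operatorname{Var}Z=\mathbb E|Z-\mathbb EZ|^2$ for a random vector $Z$.

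**Lemma 2.1** *Let $a\in\mathcal A$. Let $b$ be either $a$ itself or the constant control with value $a(\theta)$, where $\theta$ is uniformly distributed on $[0,h[$. For $x,y\in G$ put $Z=\varphi_{x,b}(h)-\varphi_{y,a}(h)$. Then*

$$|\mathbb E\,r_h(x,b)-r_h(y,a)|\le hL_g|x-y|+c_gh^2,\tag{2}$$

$$|\mathbb EZ|\le(1+hL_f)|x-y|+c_fh^2,\qquad \operatorname{Var}Z\le h^2M_f^2,\tag{3}$$

*where $c_f=L_fM_f$ and $c_g=L_gM_f+\rho M_g$.*

**Proof.** A trajectory moves at most $M_f\tau$ in time $\tau$. Hence, for every state $z$ and control $u$,

$$\Big|\varphi_{z,u}(h)-z-\int_0^h f(z,u(\tau))\,d\tau\Big|\le\frac{c_fh^2}2,\qquad \Big|r_h(z,u)-\int_0^h g(z,u(\tau))\,d\tau\Big|\le\frac{c_gh^2}2 .$$

Apply this to $(x,b)$ and to $(y,a)$. For either choice of $b$ we have $\mathbb E\int_0^h f(x,b(\tau))\,d\tau=\int_0^h f(x,a(\tau))\,d\tau$, and likewise for $g$. The Lipschitz conditions now give (2) and the bound on $\mathbb EZ$. Finally, $Z$ lies within $hM_f$ of the non-random vector $x-\varphi_{y,a}(h)$, which bounds its variance. □

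These expectations exist. For constant $b$, Gronwall's inequality shows that $\varphi_{x,b}(h)$ and $r_h(x,b)$ depend continuously on the functions $f(\cdot,b)$ and $g(\cdot,b)$ in the supremum norm, so they are Borel in $b$.

## 3 State space discretization

Let $G$ be triangulated by simplices of diameter at most $k$, with vertices $x_1,\dots,x_N$. The barycentric coordinates $\lambda_j(x)$ form a probability vector with

$$\sum_j\lambda_j(x)\,x_j=x,\qquad |x_j-x|\le k\quad\text{whenever }\lambda_j(x)>0.\tag{4}$$

The fully discrete value function $V_h^k$ appears in [12] in two forms. In Section 3 of that paper the Q-function is interpolated and then minimized, and in Section 4 it is minimized and then interpolated. Accordingly, $W=V_h^k$ solves one of the equations

$$W(x)=\inf_{b\in A_h}\sum_j\lambda_j(x)\,Q_W(x_j,b),\qquad W(x)=\sum_j\lambda_j(x)\inf_{b\in A_h}Q_W(x_j,b).$$

Each right-hand side is a $\beta$-contraction on bounded functions, with continuous functions as values. So each equation has a unique bounded solution, and it is continuous. We cover both forms by using only

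$$\sum_j\lambda_j(x)\inf_{b\in A_h}Q_W(x_j,b)\ \le\ W(x)\ \le\ \inf_{b\in A_h}\sum_j\lambda_j(x)\,Q_W(x_j,b).\tag{5}$$

The estimate cannot hold for every $A_h$, as a set with a single control shows. We first let the agent use the constant controls, as in [12, Theorem 1]. All other sets are dealt with in Corollary 3.1.

**Theorem 1** *Let $\rho>L_f$, $h\in\,]0,1/\rho[$ and $A_h\supset A_h^c$. Then*

$$\|V-V_h^k\|\le C\Big(\sqrt h+\frac k{\sqrt h}\Big),\tag{6}$$

*where $C$ depends only on $\rho,L_f,L_g,M_f,M_g$.*

**Proof.** Write $W=V_h^k$ and $d_t(z)=\sqrt{|z|^2+t}$. Since $\mathbb E|Z|^2=|\mathbb EZ|^2+\operatorname{Var}Z$, Jensen's inequality gives

$$\mathbb E\,d_t(Z)\le d_{t+\operatorname{Var}Z}(\mathbb EZ).\tag{7}$$

Put

$$\mu=1+hL_f,\qquad s=\frac{k^2+h^2M_f^2}{2hL_f},\qquad K=\frac{2L_g}{\rho-L_f}.$$

From $\beta\le1/(1+\rho h)$ and $\rho h<1$ we get $1-\beta\ge\rho h/2$ and $1-\beta\mu\ge h(\rho-L_f)/2$. The constants therefore satisfy

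$$s+k^2+h^2M_f^2\le\mu^2s,\qquad hL_g+\beta\mu K\le K.\tag{8}$$

We shall bound the finite number

$$\eta=\sup_{x,y\in G}\big\{|W(x)-V(y)|-K\,d_{s+k^2}(x-y)\big\}.$$

*One time step.* Let $x,y,a,b,Z$ be as in Lemma 2.1. By (7), (3) and (8),

$$\mathbb E\,d_{s+k^2}(Z)\le\sqrt{|\mathbb EZ|^2+\mu^2s}\le\mu\,d_s(x-y)+c_fh^2.\tag{9}$$

Set $c=c_g+Kc_f$. Using (2) and the definition of $\eta$, and then (9) and (8), we obtain

$$\begin{aligned}|\mathbb E\,Q_W(x,b)-Q_V(y,a)|&\le hL_g|x-y|+c_gh^2+\beta\eta+\beta K\,\mathbb E\,d_{s+k^2}(Z)\\&\le\beta\eta+ch^2+K\,d_s(x-y).\end{aligned}\tag{10}$$

*Interpolation.* Fix $x,y\in G$ and put $\varepsilon_j=\beta\eta+ch^2+K\,d_s(x_j-y)$. For any $a\in\mathcal A$, the upper bound in (5), and (10) with $b\equiv a(\theta)$, give

$$W(x)\le\sum_j\lambda_j(x)\,\mathbb E\,Q_W(x_j,b)\le Q_V(y,a)+\sum_j\lambda_j(x)\,\varepsilon_j .$$

For any $a\in A_h$, (10) with $b=a$ gives

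$$Q_W(x_j,a)\ge Q_V(y,a)-\varepsilon_j\ge V(y)-\varepsilon_j .$$

Take the infimum over $a$ in both lines, using (1) in the first and the lower bound in (5) in the second. This yields

$$|W(x)-V(y)|\le\sum_j\lambda_j(x)\,\varepsilon_j\le\beta\eta+ch^2+K\,d_{s+k^2}(x-y).$$

The last step is (7) for the vector that equals $x_j-y$ with probability $\lambda_j(x)$. By (4), its mean is $x-y$ and its variance is at most $k^2$.

*Conclusion.* We have shown $\eta\le\beta\eta+ch^2$, so $\eta\le2ch/\rho$. Taking $y=x$ in the definition of $\eta$ gives

$$\|V-W\|\le\frac{2c}{\rho}\,h+K\sqrt{s+k^2}\le\frac{2c}{\rho}\,h+Kk+\frac{K}{\sqrt{2L_f}}\Big(M_f\sqrt h+\frac k{\sqrt h}\Big).$$

Since $h\le\sqrt{h/\rho}$ and $k\le k/\sqrt{\rho h}$, this proves (6). □

The next corollary covers the finite control sets of [12].

**Corollary 3.1** *Let $\rho>L_f$ and $h\in\,]0,1/\rho[$.*

*(a) For every $A_h$, (6) holds with $V_h$ in place of $V$. Hence (6) itself holds for every family of sets $A_h$ with $\|V-V_h\|=O(\sqrt h)$.*

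*(b) Let $A'\subset A$ be finite, and suppose that for each $a\in A$ there is an $a'\in A'$ such that $\|f(\cdot,a)-f(\cdot,a')\|$ and $\|g(\cdot,a)-g(\cdot,a')\|$ are at most $\sqrt h$. Then (6) holds if $A_h$ contains the constant controls with values in $A'$.*

**Proof.** (a) In the proof of Theorem 1, replace $V$ and $\mathcal A$ by $V_h$ and $A_h$, and take $b=a$ throughout.

(b) Order $A'$ and let $a'$ be the first admissible element, which is a Borel function of $a$. Use $a(\theta)'$ in place of $a(\theta)$. This adds $h^{3/2}$ to (2) and to the first bound in (3), and so adds at most $2(1+K)\sqrt h/\rho$ to the bound on $\eta$. □

The condition in (a) is also necessary for (6), because $V_h^k\to V_h$ as $k\to0$ by Theorem 2 below. Sets $A'$ as in (b) always exist, by the Arzelà–Ascoli theorem.

We can also recover [12, Theorem 1], with a rate and for every discount rate.

**Corollary 3.2** *Let $A_h=A_h^c$, and let $\gamma\in\,]0,1]$ satisfy $\gamma L_f<\rho$. Then $\|V-V_h\|=O(h^{\gamma/2})$ as $h\to0$. In particular, $V_h\to V$ uniformly on $G$.*

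**Proof.** Replace the barycentric coordinates of $x$ by the point mass at $x$. Then (4) holds with $k=0$, and (5) holds for $W=V_h$. This function is Borel, being an infimum of the continuous functions $r_\infty(\cdot,a)$. For $\gamma=1$ the proof of Theorem 1 applies unchanged.

For $\gamma<1$ put $L=L_g^\gamma M_g^{1-\gamma}$ and $K=2L/(\rho-\gamma L_f)$, and define $\eta$ with $d_s^{\,\gamma}$ in place of $d_s$. Since $|g(x,a)-g(y,a)|\le L|x-y|^\gamma$, inequality (2) holds with $L|x-y|^\gamma$ in place of $L_g|x-y|$. Now $s=hM_f^2/(2L_f)$ and $d_s\ge\sqrt s$, so Jensen's inequality and (9) give

$$\beta\,\mathbb E\,d_s(Z)^\gamma\le\beta\big(\mu+c_fh^2/\sqrt s\big)^\gamma d_s(x-y)^\gamma .$$

The factor on the right is $1-(\rho-\gamma L_f)h+O(h^{3/2})$, which is at most $1-hL/K$ for small $h$. Thus (10) holds with $d_s^{\,\gamma}$ and $c=c_g$. As before, $\|V-V_h\|\le2c_gh/\rho+Ks^{\gamma/2}$. □

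## 4 Algorithms for learning

During learning, data need not arrive at the vertices. The Kronecker algorithm [12, (23)] assigns the data from a sample point to the nearest vertex. Suppose that the vertex $x_j$ receives its data from $y_j$, so that $|y_j-x_j|\le k$. The value function of the resulting fixed point is the bounded solution of

$$V_Y(x)=\sum_j\lambda_j(x)\inf_{b\in A_h}Q_{V_Y}(y_j,b).$$

Here the displacement $y_j-x_j$ need not average to zero, and we use the classical contraction argument of [7] and [12, Theorem 2] instead. Comparing both functions with $V_h$ gives [12, Theorem 4] without its hypothesis that $V_h^k$ has a given Lipschitz constant.

**Theorem 2** *Let $\rho>L_f$ and $L_V=L_g/(\rho-L_f)$. For every $h>0$ and every $A_h$,*

$$\|V_h^k-V_h\|\le L_V\Big(k+\frac k{\rho h}\Big),\qquad \|V_Y-V_h^k\|\le3L_V\Big(k+\frac k{\rho h}\Big).$$

**Proof.** Gronwall's inequality gives $|\varphi_{x,a}(\tau)-\varphi_{y,a}(\tau)|\le e^{L_f\tau}|x-y|$, so each $r_\infty(\cdot,a)$ is $L_V$-Lipschitz. The same then holds for $Q_{V_h}(\cdot,b)$, which is the infimum of these functions over the concatenations beginning with $b$.

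Let $(W,z_j,\delta)$ be either $(V_h^k,x_j,k)$ or $(V_Y,y_j,2k)$. If $\lambda_j(x)>0$, then $|z_j-x|\le\delta$, and so

$$|Q_W(z_j,b)-Q_{V_h}(x,b)|\le\beta\|W-V_h\|+L_V\delta\qquad\text{for all }b\in A_h .$$

Averaging over $j$ and minimizing over $b$, in either order, bounds $|W(x)-V_h(x)|$ by the same quantity. Therefore

$$\|W-V_h\|\le\frac{L_V\delta}{1-\beta}\le L_V\delta\Big(1+\frac1{\rho h}\Big).$$

The first case is the first assertion, and the sum of the two cases gives the second. □

## 5 Conclusions

The estimate $\sqrt h+k/\sqrt h$ follows from one step of the scheme, measured in a smoothed distance. The numerators $h$ and $k$ in $(h+k)/\sqrt h$ bound the standard deviations of the two kinds of noise in a single step. Of the mesh we used only (4). The constant is therefore independent of the dimension and of the shape of the simplices, and the proof also applies to other interpolations with property (4), such as multilinear interpolation on boxes.
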